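# The Exact Cost per Packet of Contention Resolution When Collisions Are Expensive

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown number $n\ge2$ of anonymous packets start together on a slotted channel with ternary feedback. Every slot costs 1, and every collision costs a known additional amount $C$. For $C$ polynomial in $n$, Biswas, Chakraborty, and Young achieved makespan and expected collision cost $\tilde O(n\sqrt C)$. They gave a nearly matching lower bound for fair algorithms when $C=\Omega(n^2)$.

For every $C$ above an absolute constant, we determine exactly the optimal expected cost per packet as $n\to\infty$. It is the value $\gamma(C)$ of an optimization over first-come first-served splitting rules, and
$$\gamma(C)=\sqrt{2C}+\tfrac1{\sqrt2}-\tfrac23+O(C^{-1/4}).$$
For such $C$, our algorithm has expected cost at most $\gamma(C)\,n+O(\sqrt C\log^2n)$ without knowing $n$. Every algorithm, fair or not, has expected cost at least $\gamma(C)\,n-O(C^{3/4}\sqrt{n\log n})$, even if it knows $n$.

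For all $C\ge1$ and $n\ge2$, the optimal expected cost is $\Theta(n\sqrt C)$. A second algorithm attains this order with a high-probability makespan guarantee, and extends to adversarial arrivals and jamming.

**Keywords:** contention resolution, collision cost, splitting algorithms, lower bounds.

## 1 Introduction

Packets that share a channel must find slots in which they send alone. On many channels a collision takes far longer than an idle slot [1], so it pays to accept some silence in return for fewer collisions.

Biswas, Chakraborty, and Young [4] model this by charging $C$ for each collision. Their algorithm, Collision-Aversion Backoff (CAB), assumes $C\le n^\kappa$ for a known constant $\kappa$. With high probability, it has makespan $O(n\sqrt C\log n)$ and expected collision cost $O(n\sqrt C\log^2n)$. Their lower bound needs the two largest sending probabilities in each slot to be comparable. It therefore says nothing about an algorithm that first builds a schedule and then sends without collisions. They ask for a general lower bound, and for algorithms that handle arrivals over time and noise.

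We address all three questions. Our main result is that, once $C$ is large enough, an optimized splitting algorithm has exactly the best asymptotic cost per packet among all algorithms.

### 1.1 Model and Notation

**Multiple Access Channel.** We use the model of [4]. There are $n\ge2$ packets, all active from the first slot. They run the same program with independent private randomness, and they know $C$ but not $n$. A slot is *empty*, a *success*, or a *collision* according to whether zero, one, or more packets send. Every active packet observes this outcome. A packet leaves when it succeeds. An algorithm is *fair* if, in each slot, all active packets have the same sending probability.

Our lower bounds allow the algorithm more. Packets may know $n$ and share random bits. A successful packet may also deliver a message to everyone and continue to participate.

**Metrics.** The *makespan* $T$ is the number of slots until all packets have succeeded. If $K$ is the number of collisions, the *collision cost* is $CK$ and the *cost* is $T+CK$. Let $\mathrm{OPT}(n,C)$ be the infimum of the expected cost over all algorithms covered by our lower bounds. In [4], the two terms are combined by a maximum; Corollary 1(c) treats that choice.

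**Notation.** We write $\sigma=\sqrt C$. The symbol $C_0$ is a sufficiently large absolute constant, which we have not computed. *With high probability* (w.h.p.) means with probability $1-O(n^{-h})$ for any fixed $h$. Hidden constants depend on neither $n$ nor $C$; in w.h.p. statements they may depend on $h$.

### 1.2 Our Results

The quantity $\gamma(C)$ is defined by (1) in Section 3.1. Our main algorithm is Patient Sweep (PS).

**Theorem 1.** *For all $C\ge C_0$ and $n\ge2$, PS delivers every packet with probability 1, and*
$$E[T+CK]\le\gamma(C)\,n+O(\sqrt C\log^2n).$$
*Moreover, $\gamma(C)=\sqrt{2C}+\frac1{\sqrt2}-\frac23+O(C^{-1/4})$.*

**Theorem 2.** *For all $C\ge C_0$ and $n\ge2$, every algorithm satisfies*
$$T+CK\ge\gamma(C)\,n-O\big(C^{3/4}\sqrt{n\log n}\big),$$
*both w.h.p. and in expectation.*

Theorem 2 is weak when $n$ is small relative to $\sqrt C$. The next bound has no such limitation.

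**Theorem 3.** *For all $C\ge1$ and $n\ge2$, every algorithm satisfies*
$$E[T+CK]\ge\big(\sqrt{2C+4}-2\big)\sum_{k=2}^n\sqrt{1-1/k}=\Omega(n\sqrt C).$$
*Also, if $\Pr(T\le t)\ge1/2$, then $E[K]\ge n^2/(144t)$.*

Taking $t=\tilde O(n\sqrt C)$ recovers the lower bound of [4] without fairness and without the condition $C=\Omega(n^2)$.

**Corollary 1.** *Let $C\ge C_0$.*

*(a) $\lim_{n\to\infty}\mathrm{OPT}(n,C)/n=\gamma(C)$.*

*(b) The expected cost of PS is at most $\big(1+O((\log n/n)^{1/3})\big)\mathrm{OPT}(n,C)$, uniformly in $C$.*

*(c) As $n,C\to\infty$ at any relative rate, PS has $E[T]$ and $C\,E[K]$ both equal to $(1+o(1))\,n\sqrt{C/2}$. No algorithm has an asymptotically smaller maximum of the two.*

Theorem 1 concerns expectations. A second algorithm, Countdown, gives a high-probability makespan bound with a larger constant, and works in a harder setting. Before each slot, an adversary that knows the past may inject packets and may *jam* the slot. A jammed slot sounds nonempty and delivers nothing. Here $T$ counts slots with at least one active packet, and $K$ counts slots with at least two senders.

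**Theorem 4.** *Let $C\ge1$, and suppose the adversary injects at most $n$ packets and jams at most $J$ slots. With probability at least $1-2e^{-(n+J)/10}$, Countdown delivers all packets with $T=O((n+J)\sqrt C)$. Its expected collision cost is $O((n+J)\sqrt C)$. It uses only empty/nonempty feedback, and needs no global clock and no knowledge of $n$ or $J$.*

For a single batch and $J=0$, this is the main theorem of [4] without logarithmic factors, without an upper limit on $C$, and with an unconditional expectation.

### 1.3 Why Seek an Exact Answer?

**Throughput.** Suppose that successes and collisions each last $P$ time units, while an empty slot lasts one. The elapsed time is $(P-1)n+T+(P-1)K$. Define throughput as $nP$ divided by the expected elapsed time. For $P\ge C_0+1$, Corollary 1(a) shows that the best throughput on large batches tends to exactly
$$\frac{P}{P-1+\gamma(P-1)}.$$
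The analysis in [4] gives $1-\tilde O(1/\sqrt P)$.

**The Standard Cost Model.** When collisions carry no extra charge, the analogous question is the long-standing capacity problem for ternary feedback. The published bounds known to us are about $0.4877$ [12] and $0.568$ [14]. In that model, first-come first-served splitting can be slightly improved [16]. Theorem 2 shows that expensive collisions rule out every such improvement.

## 2 Related Work

The closest work is [4]. Anderton and Young [1] motivated the collision-cost model. Biswas and Young studied wakeup in this model, where only one success is required, in the static [5] and dynamic [6] settings. The latter paper, from September 2026, still reports $\tilde O(n\sqrt C)$ as the bound for delivering a whole batch.

The ingredients of PS are classical. First-come first-served splitting is due to Gallager (see [9]) and to Tsybakov and Mikhailov [15]. Mosely and Humblet [12] optimized its splitting fractions for Poisson traffic, including the case of unequal slot lengths. Our $\gamma(C)$ is an optimization of that kind. For Poisson traffic, achievability of the leading term $\sqrt{2C}$ is a textbook fact about carrier sensing [3, Section 4.4]. Estimating a batch from its resolved part appears in Cidon and Sidi [8], and with a running estimate in Popovski, Fitzek, and Prasad [13]. The wakeup algorithms [5, 6] also begin with very small sending probabilities. What Theorem 1 adds is the additive guarantee $O(\sqrt C\log^2n)$ for unknown $n$.

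Our lower bounds use Molle's idea of a helpful genie [11]. He found the exact capacity for sufficiently dense Bernoulli arrivals, but his bound is not tight in the Poisson limit. Theorem 3 adapts his genie to a fixed batch. Theorem 2 needs a genie that reveals less, together with a new inequality (Lemma 13). We know of no earlier exact optimality result of this kind for ternary feedback.

Countdown uses multiplicative updates, as do Hajek and van Loon [10], Chang, Jin, and Pettie [7], and Bender et al. [2].

## 3 Technical Overview for Upper Bound

Full proofs are in Appendix A. Two informal calculations explain the design.

**Straw Man 1.** We could tune a fair algorithm perfectly. If the number of senders is Poisson with mean $a$, the cost per success is $(1+C(1-e^{-a}-ae^{-a}))/(ae^{-a})$. Its minimum is $\sqrt{2C}+4/3+o(1)$. This wastes information: a collision usually isolates two packets, and separating just those two is cheaper than returning them to the crowd. ∎

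**Straw Man 2.** We could split every colliding group in half. A colliding pair then suffers another $1/2$ collision on average, which raises the leading term to $\sqrt{3C}$. Also, if the algorithm learns $n$ from initial collisions, the first one already exceeds our budget when $C\gg n^2$. ∎

### 3.1 Our Approach

**Conflicts and Rules.** Each packet draws a uniform *seed* in $(0,1]$. To *test* a set means that the active packets with seeds in it send. A *conflict of type* $i\in\{1,2\}$ is an interval known to contain at least $i$ active seeds. We process it by testing its leftmost fraction $p$, and then repeating as follows.

- After an empty slot, keep the right part, with the same type.
- After a success, keep the right part, with type $i-1$. Stop if the type is now 0.
- After a collision, keep the left part, with type 2.

Let $\eta=1/(4\sigma)$ and $\mu_0=4/\sigma$. A *rule* chooses $p$ as a function of the outcomes since processing began. It must choose $p\in[\eta,1/2]$ in type 2 and $p\in[\eta,1]$ in type 1.

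**Epochs.** An *epoch* on an interval first tests the whole interval. If this is a collision, it processes the interval as a type-2 conflict. Let $R_k(\pi)$ and $S_k(\pi)$ be the expected cost and expected number of successes of an epoch that uses rule $\pi$ on $k$ independent uniform seeds. Define
$$\gamma=\gamma(C)=\min_{0<a\le\mu_0,\ \pi}\ \frac{E[R_X(\pi)]}{E[S_X(\pi)]},\qquad X\sim\mathrm{Poisson}(a).\tag{1}$$
Lemma 1 shows that the minimum is attained. Fix a minimizer $(\lambda,\pi^*)$; it depends only on $C$. We have no closed form for it. Appendix A.2 gives an explicit rule that matches the expansion in Theorem 1.

### 3.2 Our Algorithms and Overview of Analysis

PS sweeps $(0,1]$ from left to right. Between epochs, the *frontier* $x$ is the right endpoint of the last interval tested, and $j$ is the number of successes so far. The packets that have succeeded are exactly those with seeds at most $x$, so $j/x$ estimates $n$.

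> **Patient Sweep**
>
> 1. Set $\tau=\lceil\sigma\rceil$, $x_0=0$, and $x_t=e^{1-\tau/t}$ for $1\le t\le\tau$.
> 2. *Start-up.* For $t=1,2,\dots$, run an epoch on $(x_{t-1},x_t]$, always using fraction $1/2$. Leave this loop after the first epoch that delivers a packet.
> 3. *Main phase.* Repeatedly run an epoch with rule $\pi^*$ on $\big(x,\ \min\{1,\,x(1+\lambda/j)\}\big]$.

The start-up intervals pass through all scales in $\tau$ slots, yet are fine enough to make an early collision affordable (Lemma 6). In the main phase, $\lambda$ minimizes (1), so an error in the estimate of $n$ matters only to second order (Lemma 7). The expected loss between successes $j$ and $j+1$ is $O(\sigma/j+\sigma/(n-j))$, which sums to $O(\sigma\log n)$ (Lemma 8).

> **Countdown** (with $m=\lceil210\sigma\rceil$)
>
> 1. On arrival, set $d=0$.
> 2. In each slot, send with probability $2^{-d/m}/m$.
> 3. After an empty slot, set $d\leftarrow\max\{d-1,0\}$. After any other slot, set $d\leftarrow d+m$.

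Each nonempty slot pays for at most $m$ slots of counting down. It also halves the total sending probability, which limits collisions. Appendix A.4 combines these two facts.

## 4 Technical Overview for Lower Bound

Full proofs are in Appendix B. Encode all of a packet's randomness as a seed in $(0,1]$. Any algorithm then tests a sequence of sets, although these need not be intervals.

**Keeping the State Simple.** Suppose the seeds form a Poisson process. A genie reveals enough to keep the unknown seeds divided into independent *parts*: one unconstrained set and some conflicts. We give each conflict a credit derived from the optimization (1). A test confined to one part then earns no more than it costs, in expectation.

**Testing Several Parts at Once.** The difficulty is that one slot can test many parts. Suppose two parts contain a sender with probabilities $r$ and $r'$. Testing them together adds about $Crr'$ to the expected collision cost. If either probability is large enough, this penalty cancels everything gained from the other part. If all the probabilities are small, the total gain is below the price of a slot by a fixed margin.

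We therefore use exact optimality for just one part, and need only estimates for the rest. This gives the key step.

**Lemma 13 (informal).** *For $C\ge C_0$ and any tested set, the genie can ensure that the expected credit earned in the slot is at most its expected cost.*

When all packets have succeeded, the credit is $\gamma$ per packet. An exponential supermartingale lets us condition on there being exactly $n$ seeds, which gives Theorem 2.

## 5 Conclusion and Future Work

For $C\ge C_0$, optimized splitting has the least possible asymptotic cost per packet, and knowing $n$ does not lower it. Three questions remain. What is the smallest valid $C_0$? Can the error term in Theorem 2 be made polylogarithmic in $n$ for the expected cost? What is the best constant in the setting of Theorem 4?

# Appendix

## A Analysis for Our Upper Bound

Sections A.1–A.3 assume $C\ge C_0$ and prove Theorem 1. Section A.4 allows any $C\ge1$ and proves Theorem 4.

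### A.1 Preliminaries

Let $Q_i(\mu)=\Pr(\mathrm{Poisson}(\mu)\ge i)$. A Poisson$(\mu)$ variable conditioned to be at least $i$ takes the value $k\ge i$ with probability
$$w_{i,k}(\mu)=\frac{\mu^{k-i}}{k!\,Z_i(\mu)},\qquad Z_i(\mu)=\sum_{l\ge i}\frac{\mu^{l-i}}{l!}\in\Big[\frac1{i!},\frac{e^\mu}{i!}\Big].$$

**Fact 1.** *Let $\bar k$ be the mean of this distribution. Then*
$$w_{i,k}(\mu)\le\frac{\mu^{k-i}}{(k-i)!},\qquad i\le\bar k\le i+\mu,\qquad \mu\,w_{i,k}'(\mu)=(k-\bar k)\,w_{i,k}(\mu).$$

These follow, respectively, from $Z_i\ge1/i!$, from $kw_{i,k}=\mu w_{i,k-1}$ for $k>i$, and by differentiation.

**Lemma 1.** *Under any rule, processing a conflict with $k$ independent uniform seeds has expected cost $O(kC)$. The minimum in (1) is attained, and $\gamma=O(\sigma)$.*

*Proof.* Condition at each step on the past outcomes and on the number $k'$ of seeds in the current interval. These seeds are independent and uniform in that interval. Define the *rank* to be $2k'$ in type 2, $2k'+1$ in type 1, and 0 after stopping.

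The rank never increases. Every nonempty slot lowers it, except a collision in type 2 that involves all $k'$ seeds. That exception has probability $p^{k'}\le p/2$, while the slot is nonempty with probability at least $p\ge\eta$. So a nonempty slot lowers the rank with probability at least $1/2$, and any slot lowers it with probability at least $\eta/2$. In expectation there are $O(k)$ nonempty slots and $O(k\sigma)$ slots in total. This proves the first claim.

With $a=1/\sigma$, the numerator in (1) is $1+\sum_{k\ge2}O(kC)a^k/k!=O(1)$, and the denominator is at least $ae^{-a}$. So the infimum is $O(\sigma)$.

The rules form a countable product of compact intervals. For fixed $k$, the expected cost and successes in the first $d$ slots are polynomials in finitely many fractions. The rank argument bounds the number of slots by a negative binomial variable, uniformly over rules. Hence these polynomials converge uniformly as $d\to\infty$, and the full expectations are continuous in the rule. The $O(kC)$ bound makes their Poisson averages continuous too. Finally, the ratio in (1) is at least $1/a$, so small $a$ can be excluded. Compactness gives a minimizer. ∎

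### A.2 The Value of a Conflict

Process a type-$i$ conflict containing $k\ge i$ uniform seeds with rule $\pi$. At least $i$ packets succeed. Define
$$H_{i,k}(\pi)=E[\text{cost}-\gamma\cdot(\text{successes}-i)],\qquad V_i(\mu)=\min_\pi\sum_{k\ge i}w_{i,k}(\mu)H_{i,k}(\pi)$$
for $0<\mu\le\mu_0$. By Lemma 1 and its proof, $|H_{i,k}|=O(kC)$ and the minimum is attained. Set $V_0=0$, $b_1=0$, and $b_2=\sigma$.

**Lemma 2.** *For $i\in\{1,2\}$ and $0<\mu\le\mu_0$, we have $V_i(\mu)=b_i+O(C^{1/4})$.*

*Proof.* Consider type 2 with two seeds. Until the first success, a slot has expected cost $1+Cp^2\ge2\sigma p$ and succeeds with probability at most $2p$. Summing over these slots gives $H_{2,2}\ge\sigma$. Since also $H_{i,k}\ge-\gamma(k-i)$, every rule satisfies
$$H_{i,k}(\pi)-b_i\ge-(\gamma+\sigma)(k-i)\qquad(k\ge i).\tag{2}$$
Fact 1 now gives $V_i(\mu)\ge b_i-O(1)$.

For the upper bound, let $\pi_0$ use fraction $1/\sigma$ in type 2 and $C^{-1/4}$ in type 1. Let $c_{i,k}\ge H_{i,k}(\pi_0)$ be its expected cost. Then
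$$c_{1,1}=C^{1/4},\qquad c_{2,2}=\frac{\sigma}{1-1/\sigma}+c_{1,1}=\sigma+O(C^{1/4}).$$
With at most three seeds and a fixed fraction $p$, the first nonempty slot comes within $1/p$ slots in expectation. It is a collision with probability $O(p)$. By Lemma 1,
$$c_{1,2}=O(C^{3/4}),\qquad c_{2,3}\le O(\sigma)+c_{1,2}=O(C^{3/4}).$$
Therefore $V_i(\mu)\le c_{i,i}+\mu c_{i,i+1}+O(\mu^2C)=b_i+O(C^{1/4})$. ∎

The lower bound will need to know that shrinking a conflict slightly changes its value only slightly.

**Lemma 3.** *For $i\in\{1,2\}$, $0<\mu\le\mu_0$, and $0\le p<1$,*
$$|V_i(\mu)-V_i((1-p)\mu)|=O(pC^{1/4}).$$

*Proof.* For $p\ge1/2$, use Lemma 2. Otherwise, let $u_0$ be either of the two arguments, and let $\pi$ be optimal at $u_0$. Put $h_k=H_{i,k}(\pi)-b_i$ and $g(u)=\sum_kw_{i,k}(u)h_k$. Then $V_i-b_i\le g$, with equality at $u_0$. It suffices to show $|ug'(u)|=O(C^{1/4})$ on $[\mu/2,\mu]$, since the two choices of $u_0$ give the two required inequalities.

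By (2) and Lemma 2,
$$\sum_kw_{i,k}(u_0)|h_k|\le g(u_0)+2(\gamma+\sigma)u_0=O(C^{1/4}).$$
By Fact 1, $|ug'(u)|\le\sum_kk\,w_{i,k}(u)|h_k|$. For $k\le i+1$ we have $w_{i,k}(u)\le2e^{\mu_0}w_{i,k}(u_0)$, so these terms total $O(C^{1/4})$. The remaining terms total $O(\mu^2C)=O(1)$. ∎

**Lemma 4.** *For $0<a\le\mu_0$, let*
$$F(a)=1-\gamma ae^{-a}+Q_2(a)\big(C+V_2(a)-2\gamma\big).$$
*Then $F\ge0$ and $F(\lambda)=0$. Furthermore, $\lambda=(1+O(C^{-1/4}))\sqrt{2/C}$, and $\gamma$ has the expansion stated in Theorem 1.*

*Proof.* Conditioning on the first slot of an epoch shows that $F(a)=\min_\pi E[R_X(\pi)-\gamma S_X(\pi)]$ for $X\sim\mathrm{Poisson}(a)$. The first two claims follow from (1).

We have $ae^{-a}+2Q_2(a)=a+O(a^3)$ and $Q_2(a)=a^2/2-a^3/3+O(a^4)$. Write $a=\rho\sqrt{2/C}$, so that $\rho\le2\sqrt2$. Lemma 2 gives
$$\begin{aligned}\frac{F(a)}a&=\frac1a+\frac{(C+\sigma)a}2-\frac{Ca^2}3-\gamma+O(C^{-1/4})\\&=\sqrt{2C}+\sqrt{\frac C2}\,\frac{(\rho-1)^2}\rho+\frac\rho{\sqrt2}-\frac{2\rho^2}3-\gamma+O(C^{-1/4}).\end{aligned}$$
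Taking $\rho=1$ gives the upper estimate for $\gamma$. At $a=\lambda$ the expression is zero. Hence $\sigma(\rho-1)^2/\rho=O(1)$ there, so $\rho=1+O(C^{-1/4})$. Substituting this and dropping the nonnegative square gives the lower estimate. ∎

### A.3 Cost Analysis for Patient Sweep

**Lemma 5.** *At the start of a main-phase epoch, conditional on all feedback, the $n-j$ active seeds are independent and uniform in $(x,1]$.*

*Proof.* Every earlier empty or successful test lies in $(0,x]$. After a collision on an interval, the same epoch delivers at least two seeds from that interval, and those seeds lie in $(0,x]$. So, given that exactly $j$ seeds lie in $(0,x]$, their positions alone decide whether this feedback sequence occurs. ∎

**Lemma 6.** *The start-up has expected cost $O(\sigma\log^2n)$.*

*Proof.* Consider an epoch with fraction $1/2$ on $k\ge2$ seeds. After $d$ splitting steps, the current interval is one of $2^d$ equal subintervals. The probability that any of these holds two seeds is at most $k^22^{-d}$. Once the current interval holds one seed, the epoch ends after two more slots in expectation. So the epoch has expected cost $O(C\log k)$.

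Let $X$ be the number of seeds in the first nonempty start-up interval $(x_{t-1},x_t]$. The expected start-up cost is at most $\tau+O(C)\,E[\ln X]$.

Let $u$ be the smallest seed, $L=\ln(e/u)$, and $Y=(n-1)u/(1-u)$. Since $u>x_{t-1}$, we have $t<1+\tau/L$. Therefore
$$D:=\ln(x_t/u)=L-\frac\tau t\le\frac{L^2}{L+\tau}\le\frac{L^2}\sigma.$$
By Bernoulli's inequality, $E[X\mid u]=1+Y(e^D-1)\le e^{(1+Y)D}$. Jensen's inequality gives $E[\ln X]\le E[(1+Y)L^2]/\sigma$.

Now $Y$ increases with $u$, $L^2$ decreases with $u$, and $E[Y]=1$. Thus $E[(1+Y)L^2]\le2E[L^2]$. Since $\Pr(L>1+\ln n+s)\le e^{-s}$, we have $E[L^2]=O(\log^2n)$. ∎

Write $e_l=R_l(\pi^*)-\gamma S_l(\pi^*)$ and $\psi(\rho)=\rho+1/\rho-2=(\rho-1)^2/\rho$.

**Lemma 7.** *Let $X\sim\mathrm{Binomial}(k,q)$ with $k\ge1$ and $0<q\le1$, and put $\rho=kq/\lambda$. Then*
$$E[e_X]\le O(\sigma)\,\big(\psi(\rho)+1/k\big)\Pr(X\ge1).$$

*Proof.* Put $z=kq$. Then $\Pr(X\ge1)\ge\min\{z,1\}/2$, and $|e_l|=O(C(l+1))$ by Lemma 1. If $z>1$, then $\rho\ge4$, and $E[e_X]=O(Cz)=O(\sigma\psi(\rho))$.

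Suppose $z\le1$. Let $f(z)=E[e_N]$ for $N\sim\mathrm{Poisson}(z)$. By (1), $f\ge0$ on $(0,\mu_0]$ and $f(\lambda)=0$. Lemma 4 places $\lambda$ in the interior of this range, so $f'(\lambda)=0$. On $[0,1]$ we have $f''(z)=E[e_{N+2}-2e_{N+1}+e_N]=O(C)$. Hence $f(z)=O(C(z-\lambda)^2)$.

Replace the $k$ Bernoulli summands of $X$, one at a time, by Poisson$(q)$ variables. We have
$$\sum_{l\ge0}(l+1)\,\big|\Pr(\mathrm{Bernoulli}(q)=l)-\Pr(\mathrm{Poisson}(q)=l)\big|=O(q^2),$$
and the other summands have total mean at most 1. So each replacement changes the expectation by $O(Cq^2)$. Consequently,
$$\frac{E[e_X]}{\Pr(X\ge1)}\le O\Big(\frac{C(z-\lambda)^2}z+\frac{Cz}k\Big)=O(\sigma)\Big(\psi(\rho)+\frac\rho k\Big).$$
Finally, $\rho\le2+\psi(\rho)$. ∎

**Lemma 8.** *The main phase has expected cost at most $\gamma n+O(\sigma\log n)$.*

*Proof.* Consider an epoch that begins with $j$ successes and $k=n-j\ge1$ active packets. By Lemma 5, its number of seeds $X$ is binomial as in Lemma 7, with
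$$\rho=\min\{k/\lambda,\ \rho^*\},\qquad\rho^*=\frac{kx}{j(1-x)}.$$
Put $B=\psi(\rho)+1/k$ if $k\ge2$, and $B=1/\rho$ if $k=1$. In both cases $E[e_X]\le O(\sigma)B\Pr(X\ge1)$. For $k=1$, this holds because $e_X\le1$ and $\Pr(X\ge1)=\lambda\rho$.

So an epoch's expected cost is at most $\gamma$ times its expected successes, plus $O(\sigma)B\Pr(X\ge1)$. All these terms are nonnegative, so we may sum over epochs:
$$E[\text{main-phase cost}]\le\gamma n+O(\sigma)\,E\Big[\sum_{\text{nonempty epochs}}B\Big].$$

For each $j\in\{1,\dots,n-1\}$, at most one nonempty epoch begins with $j$ successes. Its interval contains the $(j+1)$-st smallest seed $u$, so $x<u\le x(1+1/j)$. With $Y=ku/(j(1-u))$, this gives
$$\rho^*\le Y,\qquad\frac1{\rho^*}\le\frac{1+1/j}Y+\frac1k.$$
Unconditionally, $u\sim\mathrm{Beta}(j+1,k)$. Therefore $E[1/Y]=1$, and $E[Y]=(1+\frac1j)(1+\frac1{k-1})$ for $k\ge2$.

If $\rho\ne\rho^*$, then $1\le\rho\le\rho^*$. So $\psi(\rho)\le\psi(\rho^*)$ always. For $k\ge2$ we obtain
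$$B\le Y+\frac{1+1/j}Y-2+\frac2k.$$
The right side is nonnegative whether or not such an epoch exists, and its mean is $O(1/j+1/k)$. For $k=1$ we have $B\le\lambda+1/\rho^*\le2+2/Y$, and the last expression has mean 4. Summing over $j$ gives $O(\log n)$. ∎

*Proof of Theorem 1.* Add the bounds of Lemmas 6 and 8. Finite expected cost implies termination with probability 1. Lemma 4 gives the expansion. ∎

**Remark.** Both estimates in Lemma 2 hold for the explicit rule $\pi_0$ itself. Using $\pi_0$ with its best load $a$, the same proofs give expected cost at most $n\big(\sqrt{2C}+\frac1{\sqrt2}-\frac23+O(C^{-1/4})\big)+O(\sigma\log^2n)$.

### A.4 Analysis of Countdown

Count only slots with an active packet, and let $M=n+J$. Among the first $T_t=\min\{T,t\}$ of them, let $K_t$ have at least two senders and let $B_t$ sound nonempty. Then $B_t\le M+K_t$.

**Lemma 9.** *$E[K_t]\le5n/m+10E[T_t]/m^2$ and $E[e^{K_t/5}]\le e^{n/m+2t/m^2}$.*

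*Proof.* Condition on the past and on the adversary's choices for a slot. Let $c$ be the sum of the sending probabilities, and let $c'$ be that sum after the update. Let $r$ be the probability that some packet sends, so $1-e^{-c}\le r\le c$. Let $I$ indicate that at least two packets send. Conditioning on the first sender in a fixed order shows that $E[I]\le r^2$.

If nobody sends, then $c'\le c(1+1/m)$. Otherwise $c'\le c/2$. Using $e^{1/5}\le5/4$ and $e^{c/m}-1\le(e^c-1)/m$,
$$\begin{aligned}E[e^{c'-c+I/5}]&\le(1-r)e^{c/m}+e^{-c/2}(r+r^2/4)\\&\le(1-r+r/m)+re^{-r/4}\\&\le1+r/m-r^2/8\ \le\ e^{2/m^2}.\end{aligned}$$
Each arrival adds $1/m$ to the sum of the probabilities. Hence the total of $c'-c$ over any initial sequence of slots is at least $-n/m$. Iterating the displayed bound proves the second claim. Jensen's inequality gives $E[c'-c+I/5]\le2/m^2$, and summing proves the first. ∎

Call a slot *level* if every active packet has $d=0$. Let $L_t$ count the level slots among the first $T_t$.

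**Lemma 10.** *$T_t\le L_t+(m+1)B_t$ and $E[L_t]\le mE[B_t]$.*

*Proof.* Track the largest counter, taken to be 0 when no packet is active. It rises by at most $m$ in a nonempty slot and never rises otherwise. It falls by 1 in every empty slot that is not level. So there are at most $mB_t$ such slots. For the second claim, each level slot has a sender with conditional probability at least $1/m$. ∎

*Proof of Theorem 4.* Lemma 10 gives $E[T_t]\le3m(M+E[K_t])$. Substituting into Lemma 9 and using $m\ge210$ gives $E[K_t]\le41M/m$. Letting $t\to\infty$ yields $C\,E[K]\le M\sigma/5$.

Now take $t=10mM$. By Lemma 9 and Markov's inequality,
$$\Pr(K_t\ge M)\le e^{21M/m-M/5}\le e^{-M/10}.$$
If $K_t<M$ and $T>t$, then $B_t<2M$, and Lemma 10 gives $L_t\ge6mM$. So fewer than $2M$ of the first $6mM$ level slots have a sender. By a Chernoff bound, this has probability at most $\Pr(\mathrm{Binomial}(6mM,1/m)<2M)\le e^{-4M/3}$. Thus $\Pr(T>10mM)\le2e^{-M/10}$. When $T$ is finite, every injected packet succeeds. ∎

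## B Lower Bound

Fix any shared randomness, and encode each packet's private randomness as a uniform seed in $(0,1]$. The *public history* consists of the feedback and any messages in successful slots. A packet's actions are determined by its seed and this history. Hence the history before slot $t$ determines a measurable set $A_t$ such that a packet sends exactly when its seed lies in $A_t$.

Each proof uses a genie that reveals some seeds; the others are *hidden*. The genie is only a device for conditioning and does not affect the algorithm.

### B.1 A Bound for Every $n$ and $C$

Let $\Lambda_k=\sum_{l=1}^k\sqrt{1-1/l}$. For $n\ge2$ we have $\max\{n/3,\ n-1-\ln n\}\le\Lambda_n\le n$.

**Lemma 11.** *For every algorithm, every $g>0$, and every $t$,*
$$E[\min\{T,t\}]+(g^2/2+2g)\,E[K]\ge g\Lambda_n\Pr(T\le t).$$

*Proof.* The genie maintains a set $U$, initially $(0,1]$, in which the hidden seeds are independent and uniform. In each slot it scans the tested part of $U$ from left to right. It stops at the second hidden seed, or at the end of that part. It reveals the seeds found and deletes the scanned portion from $U$. This preserves the invariant.

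The genie's record determines the public history: either two senders are found, or all senders are known. In particular, every successful packet is revealed.

Suppose $k\ge1$ seeds are hidden, and put $\theta=\sqrt{1-1/k}$. The number $X$ of hidden senders is binomial. Let $P_1=\Pr(X=1)$ and $P_2=\Pr(X\ge2)$. The binomial formula gives
$$\theta^2P_1^2/2=\Pr(X=0)\Pr(X=2)\le P_2.$$
So the expected decrease of $g\Lambda_k$ in this slot is at most
$$g\theta(P_1+2P_2)\le g\sqrt{2P_2}+2gP_2\le1+(g^2/2+2g)P_2.$$
The slot is a collision with probability at least $P_2$. Sum over the first $\min\{T,t\}$ slots. The potential never increases, and it is zero at time $T$. ∎

*Proof of Theorem 3.* The choice $g=\sqrt{2C+4}-2$ makes $g^2/2+2g=C$. We may assume $E[T]<\infty$. Letting $t\to\infty$ gives the first claim.

If $\Pr(T\le t)\ge1/2$, then $t\ge n$. Take $g=4t/\Lambda_n\ge4$, so that $g^2/2+2g\le g^2$. Lemma 11 gives $t+g^2E[K]\ge2t$. Hence $E[K]\ge\Lambda_n^2/(16t)\ge n^2/(144t)$. ∎

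### B.2 The Genie and Its Credit

From now on $C\ge C_0$. Run the algorithm indefinitely on seeds that form a Poisson process of intensity $n$ on $(0,1]$. Extend it arbitrarily to histories that cannot occur with $n$ packets. The *mass* of a set is $n$ times its measure.

The genie divides $(0,1]$ into a *settled* set, whose seeds are all revealed, and finitely many *parts*. Given its record, the parts are independent and are of two kinds.

- The *fresh* part carries an unconditioned Poisson process. Initially it is $(0,1]$.
- A *conflict* of type $i\in\{1,2\}$ is a measurable set of mass $\mu\le\mu_0$. It carries a Poisson process conditioned to have at least $i$ seeds.

Define the *credit*
$$\Psi=\gamma\cdot(\text{number of revealed seeds})+\sum_{\text{conflicts}}\big(i\gamma-V_i(\mu)\big).$$

Let $B$ be the intersection of a part with $A_t$, and let $a$ be its mass. To *examine* the part, the genie reports whether $B$ has zero, one, or at least two seeds. In the first two cases, $B$ becomes settled and its seed, if any, is revealed. The table gives the other updates and the change in credit.

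| Part | Seeds in $B$ | Update | Change in $\Psi$ |
|---|---|---|---|
| conflict | 0 | the rest keeps type $i$ | $V_i(\mu)-V_i(\mu-a)$ |
| conflict | 1 | the rest has type $i-1$ (becomes fresh if $i=1$) | $V_i(\mu)-V_{i-1}(\mu-a)$ |
| conflict | $\ge2$ | $B$ has type 2; the rest becomes fresh | $V_i(\mu)-V_2(a)+(2-i)\gamma$ |
| fresh | 0 | the rest stays fresh | $0$ |
| fresh | 1 | the rest stays fresh | $\gamma$ |
| fresh, $a\le\mu_0$ | $\ge2$ | $B$ has type 2; the rest stays fresh | $2\gamma-V_2(a)$ |
| fresh, $a>\mu_0$ | $\ge2$ | reveal the two smallest seeds in $B$ and settle $B$ up to the second; the rest stays fresh | $2\gamma$ |

Each update preserves the description above, by independence of a Poisson process on disjoint sets. The last row also uses the strong Markov property. Anything made fresh during a slot lies outside $A_t$, so it does not affect that slot.

In each slot, the genie examines the parts in an order specified in Lemma 13. It stops once it has detected at least two hidden senders in total. As in Section B.1, its record determines the public history, and every successful packet is revealed.

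For one part, let $P_0,P_1,P_2$ be the probabilities of the three reports, and let $d_0,d_1,d_2$ be the corresponding changes in credit. Reports of probability zero are ignored. Define
$$r=1-P_0,\qquad s=\sigma r,\qquad G=P_0d_0+P_1d_1+P_2(d_2-C),\qquad\zeta=0.999.$$

**Lemma 12.** *Every part satisfies the following.*

*(a) $|d_0|=O(C^{1/4}r)$ and $|d_1|,|d_2|=O(\sigma)$.*

*(b) $P_1\ge rP_0$.*

*(c) $G\le1.415s-\zeta s^2/2$ for the fresh part, $G\le1.001s-0.249s^2$ for type 2, and $G\le0.001s$ for type 1.*

*(d) $G\le1$.*

*Proof.* For a conflict, put $p=a/\mu$. Given their number, its seeds are independent and uniform. So $p\le r\le(2+\mu_0)p$ by Fact 1, and $P_2\ge p^2$ in type 2.

(a) This follows from the table, Lemmas 2 and 3, and $p\le r$.

(b) For the fresh part, $P_1/P_0=a\ge r$. For a conflict with $a=\mu$, we have $P_0=0$. For $a<\mu$,
$$P_0=\frac{e^{-a}Q_i(\mu-a)}{Q_i(\mu)},\qquad P_1=\frac{ae^{-a}Q_{i-1}(\mu-a)}{Q_i(\mu)}.$$
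Let $\phi(a)=Q_{i-1}(\mu-a)/Q_i(\mu-a)$. This increases with $a$, because $Q_{i-1}(u)/Q_i(u)=1+1/((i-1)!\,uZ_i(u))$ decreases with $u$. Since $Q_i'=Q_{i-1}-Q_i$, the derivative of $-\ln P_0$ with respect to $a$ is $\phi(a)$. Therefore $r\le-\ln P_0\le a\phi(a)=P_1/P_0$.

(c) For the fresh part, $V_2\ge0$ gives $G\le\gamma r-(C-\gamma)P_2$. Also $P_2=r+(1-r)\ln(1-r)\ge r^2/2$. The bound follows because $\gamma/\sigma\to\sqrt2<1.415$ as $C\to\infty$.

For a conflict, Lemma 2 gives $d_1=b_i+O(C^{1/4})$. Together with (a), this yields
$$G\le\big(b_i+O(C^{1/4})\big)r-\big(C-O(\sigma)\big)P_2.$$
In type 1, drop the last term. In type 2, use $P_2\ge r^2/(2+\mu_0)^2$. Both bounds hold once $C_0$ is large enough.

(d) If $a=0$, then $G=0$. For the fresh part with $0<a\le\mu_0$, Lemma 4 gives $G=1-F(a)\le1$. If $a>\mu_0$, then $s\ge3$, and (c) gives $G<0$.

For a conflict with $p<\eta$, we have $s\le3/4$, and (c) gives $G<1$. In type 2 with $p>1/2$, we have $s\ge\sigma/2$, and (c) gives $G<0$.

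In all other cases, $p$ is a fraction that a rule may choose. The probabilities $P_0,P_1,P_2$ depend only on $i$, $\mu$, and $a$, so we may picture the conflict as an interval. The rule that starts with $p$ and then continues optimally shows that
$$V_i(\mu)\le1+P_0V_i(\mu-a)+P_1V_{i-1}(\mu-a)+P_2\big(C+V_2(a)-(2-i)\gamma\big).$$
This is exactly the inequality $G\le1$. ∎

### B.3 Testing Several Parts Does Not Help

Let $\Delta_t$ be the change in $\Psi$ during slot $t$. Let $c_t=1+C$ if the genie detects at least two hidden senders, and $c_t=1$ otherwise. The actual cost of the slot is at least $c_t$.

**Lemma 13.** *For every record and every set $A_t$, the parts can be ordered so that, conditional on the record, $E[\Delta_t]\le E[c_t]$.*

*Proof.* For an ordered list $\mathcal L$ of parts, define three quantities.

- $y(\mathcal L)$ is $\sigma$ times the probability that the list contains a hidden sender.
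- $W(\mathcal L)$ is the expected credit from examining the list, minus $C$ times the probability of detecting at least two hidden senders.
- $W_1(\mathcal L)$ is the same quantity when one hidden sender has already been detected.

All three are zero for the empty list. We must order all the parts so that $W\le1$.

Let $\mathcal L$ consist of a first part, with parameters $P_0,P_1,P_2,s,G$, followed by $\mathcal L'$. By independence, $y(\mathcal L)=s+P_0y(\mathcal L')$. By Lemma 12(a),
$$\begin{aligned}W_1(\mathcal L)&=P_0\big(d_0+W_1(\mathcal L')\big)+P_1(d_1-C)+P_2(d_2-C)\\&\le P_0W_1(\mathcal L')-\zeta\sigma s.\end{aligned}$$
Induction gives $W_1\le-\zeta\sigma y$ for every list. Since $W(\mathcal L)=G+P_0W(\mathcal L')+P_1W_1(\mathcal L')$, Lemma 12(b) gives
$$W(\mathcal L)\le G+P_0\big(W(\mathcal L')-\zeta s\,y(\mathcal L')\big).\tag{3}$$
By (3), Lemma 12(c), and induction, every list has $W\le1.415y$. Likewise, every list made only of conflicts has $W\le1.001y$.

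**Case 1: some conflict has $s\ge1.5$.** Put it first. Since $1.5\zeta>1.415$, inequality (3) and Lemma 12(d) give $W\le G\le1$.

**Case 2: the fresh part has $s\ge1.1$.** Put it first. The rest of the list consists of conflicts, and $1.1\zeta>1.001$. Again $W\le G\le1$.

**Case 3: neither holds.** Let $q(u)=1.377u-\zeta u^2/2$. Every conflict has $s<1.5$, and so satisfies $G\le q(s)$. For type 2, this follows from
$$1.001+1.5\,(\zeta/2-0.249)<1.377,$$
and for type 1 from $0.001+1.5\,\zeta/2<1.377$. The fresh part has $s<1.1$, so $G\le q(s)+0.038s\le q(s)+0.042$.

For any $y'\ge0$, the inequality $P_0\ge P_0^2$ gives
$$q(s)+P_0\big(q(y')-\zeta sy'\big)\le q(s+P_0y').$$
By (3) and induction, the list of all conflicts satisfies $W\le q(y)$. Put the fresh part in front and apply the same step once more:
$$W\le0.042+\max_uq(u)=0.042+\frac{1.377^2}{2\zeta}<0.992.\qquad∎$$

### B.4 From Poisson Seeds to Exactly $n$ Packets

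**Lemma 14.** *There is an absolute constant $\delta>0$ such that, for $0<\varepsilon\le1$ and $\theta=\delta\varepsilon/C$,*
$$M_t=\exp\Big(\theta\Big[\Psi_t-(1+\varepsilon)\sum_{l\le t}c_l\Big]\Big)$$
*is a supermartingale with $M_0=1$.*

*Proof.* Condition on the record before a slot, and drop the subscript $t$. Let $L$ be the sum of $r$ over the parts that are examined and found to have no sender. At most two examined parts have senders, so Lemma 12(a) gives $|\Delta|\le O(\sigma)(1+L)$.

A sequence of parts whose values of $r$ sum to more than $u$ has no sender with probability at most $e^{-u}$. Apply this before the first detected sender, and again after it. It follows that $L$ is stochastically dominated by the sum of two independent exponential variables of mean 1. For small $\delta$ we have $\theta|\Delta|\le(1+L)/2$, and hence $E[\Delta^2e^{\theta|\Delta|}]=O(C)$.

Put $v=\theta(\Delta-(1+\varepsilon)c)$. Then
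$$e^v\le1+v+v^2+\theta^2\Delta^2e^{\theta|\Delta|}.$$
For $v\le1$, the first three terms suffice. For $v>1$, the last term suffices, because $\theta|\Delta|\ge v$.

Lemma 13 gives $E[v]\le-\theta\varepsilon E[c]$. Also $v^2\le2\theta^2(\Delta^2+4c^2)$ and $1\le c\le2C$. Therefore
$$E[e^v]\le1-\theta\varepsilon E[c]+O(\theta^2C)\,E[c]\le1$$
when $\delta$ is small enough. ∎

*Proof of Theorem 2.* Let $\varepsilon=\sqrt{\sigma\ln n/n}$, so that $\varepsilon\sigma n=C^{3/4}\sqrt{n\ln n}$. If $\varepsilon>1$, the theorem is trivial because $\gamma=O(\sigma)$. Assume $\varepsilon\le1$, and fix $h\ge1$.

The maximal inequality for nonnegative supermartingales gives $\Pr(\sup_tM_t\ge n^{h+1})\le n^{-h-1}$. The Poisson process has exactly $n$ seeds with probability at least $1/(e\sqrt n)$. Conditional on this event, the execution is that of the algorithm on $n$ packets. In that execution, $\sup_tM_t<n^{h+1}$ with probability $1-O(n^{-h})$.

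Suppose this holds. If $T=\infty$, there is nothing to prove. Otherwise, all $n$ seeds are revealed by time $T$. No conflict remains, since each would contain a hidden seed. So $\Psi_T=\gamma n$, and
$$\gamma n-(1+\varepsilon)(T+CK)\le\frac{(h+1)\,C\ln n}{\delta\varepsilon}.$$
Rearranging,
$$T+CK\ge\gamma n-\varepsilon\gamma n-\frac{(h+1)\,C\ln n}{\delta\varepsilon}=\gamma n-O\big(C^{3/4}\sqrt{n\log n}\big).$$
For the expectation, take $h=1$. The cost is nonnegative, so the exceptional event loses only $O(\gamma)$. ∎

*Proof of Corollary 1.* Part (a) follows from Theorems 1 and 2.

For (b), Theorems 1–3 show that the expected cost of PS exceeds $\mathrm{OPT}$ by at most
$$O(\sigma\log^2n)+O\Big(\min\big\{\sigma^{3/2}\sqrt{n\log n},\ n\big\}\Big).$$
Divide by $\mathrm{OPT}=\Omega(\sigma n)$, and use $\min\{\sqrt{\sigma\log n/n},\ 1/\sigma\}\le(\log n/n)^{1/3}$.

For (c), let $\alpha$ and $\beta$ be $E[T]$ and $C\,E[K]$, each divided by $n\sqrt{C/2}$. For any fixed $u>0$, apply Theorem 3 to the same algorithm with $u^2C$ in place of $C$. This gives $\alpha+u^2\beta\ge2u-o(1)$. Taking $u=1$ shows that $\max\{\alpha,\beta\}\ge1-o(1)$ for every algorithm.

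For PS, Theorem 1 gives $\alpha+\beta\le2+o(1)$. Hence $(u^2-1)\beta\ge2(u-1)-o(1)$. Letting $u$ approach 1 from each side shows that $\beta\to1$, and then $\alpha\to1$. ∎
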